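\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\bf A Short Analysis of Greedy for Monotone $k$-Submodular Maximization under a Knapsack Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang, Wang and Chan gave a deterministic greedy algorithm for maximizing a non-negative monotone $k$-submodular function under a knapsack constraint, with approximation ratio $\frac12-\frac1{2e}$ and $O(n^4k^3)$ function evaluations. We prove their theorem with one telescoping sum and the one-line exchange argument for the linear knapsack problem. The proof gives the stronger ratio $\frac12$ for the same algorithm. It also gives Wang's theorem that one guessed item suffices for this ratio, without the multilinear extension.
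\end{abstract}

\section{Introduction}

In $k$-submodular maximization one selects items and gives each selected item one of $k$ indices, for example a sensor type or a topic \cite{OY}. Under a knapsack constraint, a greedy algorithm can go wrong in two ways: it can spend the budget on the wrong items, and it can give the right items the wrong indices. We show that a single accounting handles both.

Let $V$ be a set of $n$ items, let $[k]=\{1,\dots,k\}$, and write $(k+1)^V$ for the set of $k$-tuples of pairwise disjoint subsets of $V$. For two such tuples $\mathbf x=(X_1,\dots,X_k)$ and $\mathbf y=(Y_1,\dots,Y_k)$, define $\mathbf x\sqcap\mathbf y$ and $\mathbf x\sqcup\mathbf y$ by
\[
(\mathbf x\sqcap\mathbf y)_i=X_i\cap Y_i,\qquad
(\mathbf x\sqcup\mathbf y)_i=(X_i\cup Y_i)\setminus\bigcup_{j\ne i}(X_j\cup Y_j).
\]
Following Huber and Kolmogorov \cite{HK}, we call $f:(k+1)^V\to\mathbb R$ \emph{$k$-submodular} if
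\[
f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcup\mathbf y)+f(\mathbf x\sqcap\mathbf y)\qquad\text{for all }\mathbf x,\mathbf y,
\]
and we call it \emph{monotone} if $f(\mathbf x)\le f(\mathbf y)$ whenever $X_i\subseteq Y_i$ for all $i$.

This note gives a short, self-contained proof of the main theorem of Tang, Wang and Chan \cite{TWC}, with their ratio $\frac12-\frac1{2e}$ replaced by $\frac12$ (see Theorem~\ref{thm:main}). The ratio $\frac12$ for greedy with partial enumeration is due to Wang \cite{Wang}. Our contribution is the proof.

\medskip\noindent\textbf{Related works.} We describe the earlier results together with the methods behind them.

\noindent\emph{Submodular knapsack.} For a linear objective, the analysis of greedy selection by density goes back to Dantzig \cite{Dantzig}. For a monotone submodular objective ($k=1$), Sviridenko \cite{Svi}, building on Khuller, Moss and Naor \cite{KMN}, obtained the ratio $1-\frac1e$ by running this greedy from every feasible triple. His analysis follows the run up to the first rejected optimal item and then applies an inequality of Wolsey \cite{Wolsey}.

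\noindent\emph{$k$-submodular maximization.} For monotone $f$, greedy has ratio $\frac12$ without constraints \cite{WZ}, under a total size constraint \cite{OY}, and under a matroid constraint \cite{Sakaue}. These proofs turn an optimal solution into the greedy one through a sequence of hybrid solutions, and bound the loss in each step by the greedy gain in that step. A ratio of $\frac{k+1}{2k}+\epsilon$ needs exponentially many queries, even without constraints \cite{ITY}.

\noindent\emph{$k$-submodular knapsack.} The argument in \cite{TWC} combines Sviridenko's analysis with the unconstrained guarantee of \cite{WZ}. Its authors have noted an error in the published proof and issued a corrigendum, and according to \cite{Wang} they later raised the ratio to $0.4$. (We have not seen the corrigendum and do not rely on it.) Xiao \emph{et al.}\ \cite{XLZL} obtained $\frac12(1-e^{-2})$ with starting sets of size four, using hybrid solutions and Wolsey's inequality. Zhou, Huang and Wang \cite{ZHW} obtained $\frac12-\epsilon$ with a continuous algorithm. Wang \cite{Wang} reached $\frac12$ with starting sets of size one, by integrating the multilinear extension along a path from the optimal solution to the greedy one. Recently, Chen \emph{et al.}\ \cite{Chen} obtained $\frac12$ in expectation even for non-monotone $f$ with $k\ge2$. They analyze a randomized greedy by backward induction, with a potential whose weights depend on the remaining budget.

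\section{Preliminaries}

We use the notation of \cite{TWC}. A tuple $(X_1,\dots,X_k)$ is written as the set of pairs $S=\{(a,i): a\in X_i\}$ and is called a \emph{solution}. The family $\mathscr S$ of solutions thus consists of the subsets of $V\times[k]$ in which no item occurs twice. Let $U(S)$ be the set of items occurring in $S$. For $a\notin U(S)$, put
\[
\Delta_{a,i}(S)=f(S\cup\{(a,i)\})-f(S).
\]
Throughout, $f$ is non-negative, monotone and $k$-submodular. The defining inequality, applied to $S\cup\{(a,i)\}$ and $S'$, gives \emph{orthant submodularity}:
\begin{equation}\label{eq:orth}
\Delta_{a,i}(S')\le\Delta_{a,i}(S)\qquad\text{for all solutions }S\subseteq S',\ a\notin U(S'),\ i\in[k].
\end{equation}

For numbers $p_a$ and $c_a$ attached to items, we write $p(X)=\sum_{a\in X}p_a$ and $c(X)=\sum_{a\in X}c_a$. Our only lemma is the classical exchange argument for the linear knapsack problem \cite{Dantzig}.

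\begin{lemma}\label{lem:lin}
Let $\theta\ge0$, and let $A,X$ be sets of items with $c(X)\le c(A)$. If $p_a\ge\theta c_a$ on $A$ and $p_a\le\theta c_a$ on $X\setminus A$, then $p(X)\le p(A)$.
\end{lemma}
\begin{proof}
We have $p(X\setminus A)\le\theta\,c(X\setminus A)\le\theta\,c(A\setminus X)\le p(A\setminus X)$. Add $p(X\cap A)$ to both sides.
\end{proof}

\section{Knapsack constraint}

Each item $a$ has a cost $c_a\ge0$, and there is a budget $B\ge0$. A solution $S$ is \emph{feasible} if $c(S):=c(U(S))\le B$. The task is to maximize $f$ over the feasible solutions.

Algorithm~\ref{alg} is the algorithm of \cite{TWC}. It extends each feasible solution of size two by examining the other $n-2$ items once each. We give an item of cost zero density $+\infty$; like every other item, it receives an index of largest marginal gain. All remaining ties are broken by any fixed rule.

\begin{algorithm}[H]
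\caption{Greedy with starting sets of size two \cite{TWC}}\label{alg}
\begin{algorithmic}[1]
\STATE $S_A\leftarrow$ a feasible singleton of largest value ($\varnothing$ if there is none)
\FOR{each feasible $I\in\mathscr S$ with $|I|=2$}
  \STATE $S^0\leftarrow I$, \ $V^0\leftarrow V\setminus U(I)$
  \FOR{$t=1,\dots,n-2$}
    \STATE choose $(a_t,i_t)\in V^{t-1}\times[k]$ of largest density $\theta_t=\Delta_{a_t,i_t}(S^{t-1})/c_{a_t}$
    \IF{$c(S^{t-1})+c_{a_t}\le B$}
      \STATE $S^t\leftarrow S^{t-1}\cup\{(a_t,i_t)\}$ \hfill ($a_t$ is \emph{accepted})
    \ELSE
      \STATE $S^t\leftarrow S^{t-1}$ \hfill ($a_t$ is \emph{rejected})
    \ENDIF
    \STATE $V^t\leftarrow V^{t-1}\setminus\{a_t\}$
  \ENDFOR
  \STATE $S_A\leftarrow S^{n-2}$ if $f(S^{n-2})>f(S_A)$
\ENDFOR
\RETURN $S_A$
\end{algorithmic}
\end{algorithm}

Within a run, the set of candidates shrinks and, by \eqref{eq:orth}, their marginal gains do not increase. Hence $\theta_1\ge\theta_2\ge\cdots\ge0$.

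\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} evaluates $f$ $O(n^4k^3)$ times and returns a feasible solution whose value is at least half the optimum. In particular, it is a $(\frac12-\frac1{2e})$-approximation.
\end{theorem}

\begin{proof}
The output is feasible by construction. There are $O(n^2k^2)$ runs, each with at most $n$ steps of $O(nk)$ evaluations, which gives the query bound.

Let $T$ be an optimal solution. If $|T|\le1$, Line~1 already attains the value $f(T)$. Otherwise choose $Y\subseteq T$ of size two that contains a pair of $T$ with the largest singleton value. Since $f$ is non-negative and monotone,
\begin{equation}\label{eq:seed}
\Delta_{a,i}(\varnothing)\le f(Y)\qquad\text{for all }(a,i)\in T.
\end{equation}
Consider the run with $S^0=Y$, let $S=S^{n-2}$ be its result, and let $O=U(T)\setminus U(Y)$. Give each examined item $a_t$, accepted or not, the \emph{profit}
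\[
p_{a_t}=\Delta_{a_t,i_t}(S^{t-1})=\max_{i\in[k]}\Delta_{a_t,i}(S^{t-1})\ge0 .
\]
The profits of the accepted items sum to $f(S)-f(Y)$. As $f(S_A)\ge f(S)$, it suffices to show that $f(T)-f(S)\le f(S)$.

Let $H^t$ be the solution, possibly infeasible, that follows the algorithm on the items examined so far and follows $T$ on the others:
\[
H^t=S^t\cup\{(a,i)\in T: a\in V^t\}.
\]
Then $H^0=T$ and $H^{n-2}=S$. If $a_t\notin O$, then $H^{t-1}\subseteq H^t$, so $f(H^{t-1})-f(H^t)\le0$. If $a_t\in O$, let $i$ be its index in $T$ and put $R=H^{t-1}\setminus\{(a_t,i)\}$. Then $S^{t-1}\subseteq R\subseteq H^t$, whether $a_t$ is accepted or rejected. Monotonicity, \eqref{eq:orth} and \eqref{eq:seed} give
\[
f(H^{t-1})-f(H^t)\le\Delta_{a_t,i}(R)
\le\min\{\Delta_{a_t,i}(S^{t-1}),\,\Delta_{a_t,i}(\varnothing)\}
\le\min\{p_{a_t},\,f(Y)\}.
\]
Summing over $t$,
\begin{equation}\label{eq:key}
f(T)-f(S)\le\sum_{a\in O}\min\{p_a,\,f(Y)\}.
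\end{equation}

If every item of $O$ is accepted, the right-hand side is at most $f(S)-f(Y)\le f(S)$, and we are done. Otherwise let $r=a_s$ be the first rejected item of $O$, and let $A=U(S^{s-1})\setminus U(Y)$ be the set of items accepted before it. The rejection implies that $c_r>0$, so $\theta_s$ is finite, and that
\[
c(Y)+c(A)+c_r>B\ge c(Y)+c(O).
\]
Thus $X=O\setminus\{r\}$ satisfies $c(X)<c(A)$. The items of $A$ are examined before $r$, so they have $p_a\ge\theta_sc_a$. By the choice of $r$, the items of $X\setminus A$ are examined after $r$, so they have $p_a\le\theta_sc_a$. Lemma~\ref{lem:lin} gives $p(X)\le p(A)\le f(S)-f(Y)$. In \eqref{eq:key}, bound the term of $r$ by $f(Y)$ and every other term by its profit:
\[
f(T)-f(S)\le f(Y)+p(X)\le f(S).\qedhere
\]
\end{proof}

\section{Discussions}

Several ingredients of the proof are borrowed. Hybrid solutions are the standard tool for $k$-submodular functions \cite{WZ,ITY,OY}, and they are used for the knapsack problem in \cite{XLZL,Chen}, where steps on optimal and non-optimal items are also told apart. The first rejected optimal item is the pivot of \cite{KMN,Svi}. Removing that item from the optimal solution appears in \cite{XLZL}. Paying for one removed item with the most valuable optimal singleton is taken from \cite{Wang}.

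The simplification comes from \eqref{eq:key}. Each optimal item leaves the hybrid, or changes its index, at the moment the algorithm examines it, and the loss is charged to that item's own profit. A wrong index and a rejection are therefore the same case. Items outside the optimal solution are charged nothing, so their profits remain available to pay for the rejected optimal items. After \eqref{eq:key} only a linear knapsack problem is left, and losses are compared with gains once, in total.

This removes the main tools of the earlier proofs. The proofs in \cite{TWC,XLZL} bound the optimum at every greedy step and solve the resulting recurrence with Wolsey's inequality, after cutting the costs into units; \cite{TWC} also needs an auxiliary greedy solution and the unconstrained theorem of \cite{WZ}. The proof in \cite{Wang} matches loss with gain at every instant. Because costs differ, this calls for fractional solutions, a schedule for removing the optimal items, and derivative properties of the multilinear extension. The analysis in \cite{Chen}, which covers a more general problem, needs a weighted potential. None of these is used above. Note also that \eqref{eq:seed} is applied to $r$ only with its index in $T$. We never need to bound the gain of $r$ under its greedy index, which the choice of $Y$ does not control.

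Finally, the proof uses only two facts about the starting set: $Y\subseteq T$ and \eqref{eq:seed}. It therefore applies to starting sets of any fixed size $q\ge1$, with $n-q$ steps per run and with Line~1 choosing the best feasible solution of size less than $q$. The case $q=1$ is Wang's $\frac12$-approximation with $O(n^3k^2)$ evaluations \cite[Theorem~3.3]{Wang}.

\begin{thebibliography}{99}

\bibitem{Chen}
S.~Chen, S.~Chen, S.~Gao, Z.~Jiang, C.~Wang, and W.~Yang.
Beyond 1/3-approximation: Random greedy for constrained $k$-submodular maximization.
arXiv:2609.15677, 2026.

\bibitem{Dantzig}
G.~B. Dantzig.
Discrete-variable extremum problems.
\emph{Operations Research}, 5(2):266--288, 1957.

\bibitem{HK}
A.~Huber and V.~Kolmogorov.
Towards minimizing $k$-submodular functions.
In \emph{Proc.\ ISCO}, pages 451--462, 2012.

\bibitem{ITY}
S.~Iwata, S.~Tanigawa, and Y.~Yoshida.
Improved approximation algorithms for $k$-submodular function maximization.
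In \emph{Proc.\ SODA}, pages 404--413, 2016.

\bibitem{KMN}
S.~Khuller, A.~Moss, and J.~Naor.
The budgeted maximum coverage problem.
\emph{Information Processing Letters}, 70(1):39--45, 1999.

\bibitem{OY}
N.~Ohsaka and Y.~Yoshida.
Monotone $k$-submodular function maximization with size constraints.
In \emph{Proc.\ NeurIPS}, pages 694--702, 2015.

\bibitem{Sakaue}
S.~Sakaue.
On maximizing a monotone $k$-submodular function subject to a matroid constraint.
\emph{Discrete Optimization}, 23:105--113, 2017.

\bibitem{Svi}
M.~Sviridenko.
A note on maximizing a submodular set function subject to a knapsack constraint.
\emph{Operations Research Letters}, 32(1):41--43, 2004.

\bibitem{TWC}
Z.~Tang, C.~Wang, and H.~Chan.
On maximizing a monotone $k$-submodular function under a knapsack constraint.
\emph{Operations Research Letters}, 50(1):28--31, 2022. Also arXiv:2105.15159.

\bibitem{Wang}
C.~Wang.
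A 1/2-approximation for budgeted $k$-submodular maximization.
arXiv:2507.12875, 2025.

\bibitem{WZ}
J.~Ward and S.~\v{Z}ivn\'y.
Maximizing $k$-submodular functions and beyond.
\emph{ACM Transactions on Algorithms}, 12(4), Article 47, 2016.

\bibitem{Wolsey}
L.~A. Wolsey.
Maximising real-valued submodular functions: Primal and dual heuristics for location problems.
\emph{Mathematics of Operations Research}, 7(3):410--425, 1982.

\bibitem{XLZL}
H.~Xiao, Q.~Liu, Y.~Zhou, and M.~Li.
Approximation algorithms for $k$-submodular maximization subject to a knapsack constraint.
arXiv:2306.14520, 2023.

\bibitem{ZHW}
H.~Zhou, L.~Huang, and B.~Wang.
Improved approximation algorithms for $k$-submodular maximization via multilinear extension.
In \emph{Proc.\ ICLR}, 2025.

\end{thebibliography}

\end{document}
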